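# A SUPERLINEAR PRIMAL-DUAL INTERIOR-POINT METHOD FOR CONVEX PDE-CONSTRAINED OPTIMIZATION: COERCIVE PROBLEMS WITHOUT STRICT COMPLEMENTARITY AND REGULAR BANG-BANG PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a primal-dual interior-point method in function space for smooth optimal control problems with pointwise control bounds and a convex reduced objective. Each iteration solves one primal-dual Newton system for two right hand sides and selects the barrier parameter by a residual test. If the tolerance of this test is small enough, the method converges from an explicit starting point in two situations. In the first, the reduced Hessian is coercive at the solution and the problem has the $L^q$-smoothing structure used by M. Ulbrich and S. Ulbrich. We prove R-superlinear convergence without the strict complementarity assumption of their theorem, and a higher order than theirs under a weaker measure condition. In the second, coercivity is dropped. The bounds are constant, the Tikhonov parameter $\alpha$ is small or zero, the rest of the objective is convex, a Hölder smoothing property holds, and the switching function is of class $C^{1,\theta}$, $0<\theta<1$, with nonzero gradient on its zero set. Then the R-order is at least $1+\theta$, and accuracy $\varepsilon$ is reached in $O(\ln\ln(1/\varepsilon))$ iterations, with constants independent of $\alpha$.

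## 1. Introduction.

Interior-point methods for optimal control problems with control bounds can be analyzed directly in function space. For primal-dual methods, the reference result is due to M. Ulbrich and S. Ulbrich [14, Theorem 9.9]. A Newton step followed by a pointwise smoothing step converges R-linearly from points near the central path. The convergence is R-superlinear if the barrier parameter $\mu$ follows a suitable problem-dependent schedule. Besides convexity and an $L^q$-smoothing structure, the theorem needs strict complementarity and a coercive reduced Hessian. The first of these excludes solutions at which a bound is active with zero multiplier on a set of positive measure. The second excludes bang-bang problems without Tikhonov term, and the constants of the analysis deteriorate as the Tikhonov parameter $\alpha$ tends to zero.

We address both restrictions with a single algorithm. It uses the Newton operator of [14] with two right hand sides, and it keeps the iterates in a narrow neighborhood of the central path. If the width $\delta$ of this neighborhood is below a problem-dependent threshold, we obtain the following results.

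1. Under the hypotheses of [14, Theorem 9.9] *with strict complementarity deleted*, the barrier parameter converges Q-superlinearly and the iterates converge R-superlinearly (Theorem 6.3). Coercivity is needed only at the solution. Under a measure condition that allows a degenerate set of any size, we obtain an order strictly larger than that of [14].
2. Coercivity can be replaced by condition (R) of section 2. It requires constant bounds, a small $\alpha\ge0$, convexity without the Tikhonov term, a Hölder setting, and a $C^{1,\theta}$ switching function with nonzero gradient on its zero set. The R-order is then at least $1+\theta$, with constants *independent of $\alpha$* (Theorem 7.3). The bang-bang case $\alpha=0$ is included.

In both cases the method can be started from the state and adjoint state of the midpoint of the bounds, and no schedule for $\mu$ has to be supplied (Theorem 5.1).

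Earlier work can be summarized as follows. Linear convergence of function space interior-point methods was established in [17, 18], and the pointwise elimination of the control that we use comes from [18, 14]. Schiela and Weiser [10] proved superlinear convergence of the control reduced method under a non-degeneracy condition. The report version of their paper states an almost quadratic rate. Convergence of barrier approximations for control-affine ODE problems is studied in [6], and recent proximal methods with interior iterates can be found in [1, 4]. To our knowledge, superlinear convergence of an interior-point method in function space has been shown neither without strict complementarity nor for bang-bang problems.

Semismooth Newton methods, which are not interior methods, converge superlinearly for coercive problems without strict complementarity [5, 13, 15]. Our level set estimates in section 6 follow that theory. For bang-bang problems, D. and G. Wachsmuth [16] proved that the signum function is differentiable with respect to $C^1$-perturbations and deduced local superlinear convergence of Newton's method. They leave the analysis of a globalization open. The gradient condition in (R) is the one used in [2, 16], and Lemma 7.1 is a quantitative relative of their differentiability result for Hölder perturbations.

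In finite dimensions, degeneracy is known to obstruct fast convergence of the usual steps [8]. Remedies were found in [7, 11, 12], and we borrow the use of $\sqrt\mu$ as path parameter from this line of work. Smoothing Newton methods [9] are closely related. Choosing the smallest admissible $\mu$ is the largest step strategy, see [3]. The finite dimensional arguments do not carry over, since in function space the nonzero slacks and multipliers are in general not bounded away from zero.

Section 2 fixes the setting and relates it to [14]. Section 3 collects estimates for the smoothing step, and section 4 treats the Newton system. The algorithm and its global linear convergence follow in section 5. Sections 6 and 7 contain the two superlinear convergence theorems.

**Notations.** We write $\|\cdot\|_p$ for the $L^p$-norm, $(v,w)=\int_\Omega vw\,d\xi$, and $|Q|$ for the measure of a set $Q$. The norm $\|\cdot\|_{C^\theta}$ is the sum of the supremum norm and the Hölder seminorm. Unlabeled norms are those of the spaces $X$, $X'$ below and of operators between them. We abbreviate $u_a=u-a$ and $u_b=b-u$. The letters $C$ and $c$ (without arguments) denote generic positive constants that do not depend on $\mu$, $\delta$, the iterate, or $\xi\in\Omega$.

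## 2. The control problem and its function space setting.

Let $\Omega\subset\mathbb R^n$ be open and bounded, and let $a,b\in L^\infty(\Omega)$ with $b-a\ge\nu>0$. The problem is
$$\min J(y,u)\quad\text{s.t.}\quad c(y,u)=0,\quad u\in\mathcal B:=\{u:\ a\le u\le b\}, \tag{2.1}$$
and $\hat J(u)=J(y(u),u)$ is its reduced objective.

**2.1. Assumptions.** We collect the state, the adjoint state, and possibly auxiliary quantities in a variable $x$. Their equations are written as $E(x,u)=0$, where $E:X\times\mathcal B\to X'$ and $X,X'$ are Banach spaces. We use spaces $U,Z$ and a weaker norm $\|\cdot\|_*$ on $U$ in one of two settings.

* *$L^q$-setting:* $U=Z=L^q(\Omega)$ and $\|\cdot\|_*=\|\cdot\|_r$, where $2<q\le\infty$ and $1\le r<q$.
* *Hölder setting:* $U=L^1(\Omega)$, $Z=\{\phi\in C^\theta(\mathbb R^n):\phi=0\text{ outside }\Omega\}$ with $0<\theta<1$, and $\|v\|_*=\sup\{(v,\phi):\|\phi\|_Z\le1\}$.

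The *switching function* is $g(x)=g_0+Px$. Here $P\in\mathcal L(X,Z)$, and $g_0$ is a fixed element of $L^q$ or $L^\infty$, respectively. The following assumptions hold throughout.

**(H1)** $E$ is differentiable on $X\times\mathcal B\subset X\times U$. Its derivative $(E_x,E_u)$ is bounded and Lipschitz continuous on bounded subsets.

**(H2)** $E_x$ is invertible. On bounded subsets of $X\times\mathcal B$ we have $\|E_x^{-1}\|\le C$ and $\|E_uv\|\le C\|v\|_*$.

**(H3)** For $u\in\mathcal B$, the equation $E(x,u)=0$ has exactly one solution $x(u)$, and $\|x(u)\|\le M$. With some $\alpha\ge0$, the gradient of $\hat J$ is $\hat J'(u)=\alpha u+g(x(u))$.

**(H4)** $\hat J$ is convex on $\mathcal B$ and has a minimizer $\bar u$.

Put $\bar x=x(\bar u)$ and $\bar g=g(\bar x)$, and let $\bar z_a,\bar z_b\ge0$ be the positive and negative parts of $\alpha\bar u+\bar g$. Optimality means
$$\alpha\bar u+\bar g=\bar z_a-\bar z_b,\qquad \bar u_a\bar z_a=\bar u_b\bar z_b=0. \tag{2.2}$$
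By (H1), we have on bounded sets, with derivatives taken at $(x,u)$,
$$\|E(x',u')-E(x,u)-E_x(x'-x)-E_u(u'-u)\|\le C(\|x'-x\|+\|u'-u\|_U)^2. \tag{2.3}$$

LEMMA 2.1. *For every $\varrho>0$ there are $\varepsilon,C>0$ such that $\|x\|\le\varrho$, $u\in\mathcal B$, and $\|E(x,u)\|\le\varepsilon$ imply $\|x-x(u)\|\le C\|E(x,u)\|$. Moreover, $x(\cdot)$ is differentiable on $\mathcal B$ with derivative $-E_x^{-1}E_u$, and $\|x(u)-x(u')\|\le C\|u-u'\|_*$.*

*Proof.* For small $\varepsilon$, the map $x'\mapsto x'-E_x(x,u)^{-1}E(x',u)$ is a contraction of the closed ball about $x$ with radius $2\|E_x(x,u)^{-1}E(x,u)\|$. Its fixed point is $x(u)$ by (H3). This proves the first claim. Applying it to the pair $(x(u)-E_x^{-1}E_u(u'-u),\,u')$ and using (2.3) gives the derivative. The last claim follows from (H2) by integration along a segment. □

The reduced Hessian is therefore $\alpha I+K(u)$, where
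$$K(u)=-P\,(E_x^{-1}E_u)(x(u),u)\in\mathcal L(U,Z).$$
The operator $K(u)$ is symmetric and depends Lipschitz continuously on $u\in\mathcal B\subset U$. We will assume one of the following two conditions.

**(C)** *Coercive case.* The $L^q$-setting is used, $\alpha>0$, and $\|K(u)v\|_q\le C\|v\|_2$ for all $u\in\mathcal B$. For some $\alpha_1>0$ and all $v$,
$$(v,(\alpha I+K(\bar u))v)\ge\alpha_1\|v\|_2^2.$$

**(R)** *Regular switching.* The Hölder setting is used, $a=-1$, $b=1$, and $K(u)$ is positive semidefinite for all $u\in\mathcal B$. The function $\bar g$ has an extension in $C^{1,\theta}(\mathbb R^n)$, and for some $c_0>0$,
$$|\bar g|+|\nabla\bar g|\ge c_0\ \text{ on }\bar\Omega,\qquad 0\le\alpha\le c_0/16.$$

Other constant bounds reduce to $\pm1$ by an affine substitution. *Under (R), all generic constants depend only on $\Omega$, $\theta$, $c_0$, the bounds in (H1)–(H3), and bounds for $\|P\|$, $\|g_0\|_\infty$, and $\|\bar g\|_{C^{1,\theta}}$. They do not depend on $\alpha$.*

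**2.2. The setting of Ulbrich and Ulbrich.** We check that the hypotheses of [14, Theorem 9.9], without strict complementarity, imply (H1)–(H4) and (C) with $r=p$. In this subsection, the labels (A1)–(A5), the exponents $2\le p<q<\infty$, and the spaces $Y,\Lambda,\Sigma,V$ are those of [14]. Let $\ell=J+\langle\lambda,c(y,u)\rangle$.

By parts 1 and 5 of (A5), $\ell_u=\beta(u)+\hat g_s(y,u,\lambda)$ is differentiable in $u$ from $L^q$ to $L^q$, while $\hat g_s$ is locally Lipschitz from $L^p$ to $L^q$. This forces the scalar function $\beta$ to be affine. Indeed, the second difference of $\ell_u$ at a constant $t$ in the direction $t'1_Q$ gives
$$|\beta(t+t')+\beta(t-t')-2\beta(t)|\,|Q|^{1/q}\le o(|Q|^{1/q})+O(|Q|^{1/p})\quad\text{as }|Q|\to0.$$
Hence we may take $\beta(u)=\alpha u$ with $\alpha>0$. Now set
$$x=(y,\lambda,g)\in Y\times\Sigma\times L^q,\qquad Px=g,\qquad g_0=0,$$
$$E(x,u)=(c(y,u),\ \ell_y,\ g+\alpha u-\ell_u)\in\Lambda\times V\times L^q.$$

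Then (H1) follows from (A1) and parts 1–3 of (A5). The operator $E_x$ is block triangular with diagonal $c_y,c_y^*,I$, so (H2) follows from (A1), (A2), and parts 4 and 5 of (A5). Assumptions (A3)–(A5) and the assumed convexity give (H3) and (H4). The bound on $K$ in (C) is part 6 of (A5). Finally, the reduced Hessian is assumed in [14] to be uniformly coercive along the central path. This path converges to the solution by [14, Lemma 6.4], which yields the coercivity in (C).

**2.3. An elliptic example.** Let $n\le3$, let $\partial\Omega$ be smooth, and consider
$$\min\ \tfrac12\|y-y_d\|_2^2+\tfrac\alpha2\|u\|_2^2+(g_0,u)\quad\text{s.t.}\quad-\Delta y=u,\quad y|_{\partial\Omega}=0,\quad u\in\mathcal B, \tag{2.4}$$
with $y_d\in L^2$ and $g_0\in L^\infty$. Let $\Sigma=H^2\cap H_0^1$ and $A=-\Delta:\Sigma\to L^2$. We take
$$x=(y,\lambda)\in L^2\times\Sigma,\qquad E=(A^*y-u,\ A\lambda+y-y_d)\in\Sigma^*\times L^2,\qquad Px=-\lambda.$$
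Then $K=A^{-1}A^{-*}\ge0$. The space $\Sigma$ embeds into $C^\theta(\bar\Omega)$, with $\theta=1/2$ if $n=3$ and with any $\theta<1$ if $n\le2$. Hence (H1)–(H4) hold in the $L^q$-setting with $q=\infty$, $r=1$, and (C) holds for every $\alpha>0$. They also hold in the Hölder setting, with bounds independent of $\alpha$.

Suppose in addition that $a=-1$, $b=1$, $y_d\in L^\infty$, and $g_0\in C^{1,\theta}(\bar\Omega)$. Suppose also that the switching function for $\alpha=0$ satisfies $|\bar g|+|\nabla\bar g|>0$ on $\bar\Omega$. Then (R) holds with uniform constants for all $\alpha$ in an interval $[0,\bar\alpha]$.

To see this, add the variational inequalities for the parameters $\alpha$ and $0$. This gives $\|\bar y_\alpha-\bar y_0\|_2^2\le2\alpha|\Omega|$. The states are bounded in $L^\infty$, so they converge in every $L^s$, $s<\infty$, as $\alpha\to0$. The adjoint states thus converge in $W^{2,s}$, and hence in $C^{1,\theta}(\bar\Omega)$.

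Note that for $g_0=0$ the gradient condition excludes interior switching surfaces that meet $\partial\Omega$.

## 3. Properties of the smoothing step.

**3.1. Pointwise estimates.** Fix $\xi\in\Omega$ and let $B(v)=-\ln(v-a)-\ln(b-v)$. For $g\in\mathbb R$ and $\mu>0$, let $u=\Psi(g,\mu)\in(a,b)$ be the unique solution of
$$\alpha u+\mu B'(u)+g=0.$$
With $z_a=\mu/u_a$ and $z_b=\mu/u_b$, this equation reads
$$\alpha u+g=z_a-z_b. \tag{3.1}$$
It is the smoothing step of [14, section 9.2]. By (2.2), $\Psi(\bar g,\mu)\to\bar u$ as $\mu\to0$ wherever $\alpha>0$ or $\bar g\ne0$. With the derivatives of $B$ evaluated at $u$, define
$$D=\frac1{\alpha+\mu B''},\qquad W=\mu B''D^2\le D,\qquad T(\mu)=\sqrt{\mu(\alpha+\mu)},\qquad\tau(\mu)=\min(1,T(\mu)).$$
For $0<\sigma\le1$ we have
$$\sigma T(\mu)\le T(\sigma\mu)\le\sqrt\sigma\,T(\mu),\qquad\tau(\sigma\mu)\ge\sigma\tau(\mu). \tag{3.2}$$

LEMMA 3.1. *We have $\Psi_g=-D$, $\Psi_\mu=-DB'$, $\int_{\mathbb R}D\,dg=b-a$, and*
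$$TD\le C,\qquad\mu|\Psi_\mu|\le (B'')^{-1/2}\le C,\qquad 2\sqrt{\alpha\mu}\,|\Psi_\mu|\le1, \tag{3.3}$$
$$T^2|\Psi_{gg}|+T\mu|\Psi_{g\mu}|+\mu^2|\Psi_{\mu\mu}|\le CTW, \tag{3.4}$$
$$D(g',\mu')\le Ce^{C|g'-g|/T(\mu)}D(g,\mu)\qquad\text{for }\mu/2\le\mu'\le\mu. \tag{3.5}$$

*Proof.* Implicit differentiation gives the first derivatives. The integral formula holds because $\Psi(\cdot,\mu)$ decreases from $b$ to $a$. Differentiating again,
$$\Psi_{gg}=-\mu B'''D^3,\qquad\Psi_{g\mu}=B''D^2-\mu B'B'''D^3,$$
$$\Psi_{\mu\mu}=B'D^3\big(2\alpha B''+\mu(2(B'')^2-B'B''')\big).$$
From $B'=u_b^{-1}-u_a^{-1}$, $B''=u_a^{-2}+u_b^{-2}\ge c$, and $B'''=2(u_b^{-3}-u_a^{-3})$ we obtain $|B'|\le(B'')^{1/2}$, $|B'''|\le2(B'')^{3/2}$, and
$$0\le2(B'')^2-B'B'''=\frac{2(u_a^{-1}+u_b^{-1})^3}{b-a}\le C(B'')^{3/2}.$$
Moreover, $\mu B''D\le1$ and $D^{-1}\ge2\sqrt{\alpha\mu B''}$. Since $D^{-2}\ge2\alpha\mu B''+\mu^2(B'')^2\ge cT^2B''$, we also have $TD(B'')^{1/2}\le C$. These inequalities yield (3.3), as well as $T|\Psi_{gg}|\le CW$, $\mu|\Psi_{g\mu}|\le3W$, and
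$$\mu^2|\Psi_{\mu\mu}|\le CW\big(\alpha\mu D(B'')^{1/2}+\mu\big)\le CTW.$$
This is (3.4). In particular, $T|\partial_g\ln D|+\mu|\partial_\mu\ln D|\le C$, which implies (3.5). □

Under (C), $\tau$ is comparable to $\min(1,\sqrt\mu)$ and $D\le1/\alpha$. Thus (3.3) gives
$$TD+\mu|\Psi_\mu|\le C\tau,\qquad|\Psi(g,\mu)-\bar u|\le C(|g-\bar g|+\tau). \tag{3.6}$$

**3.2. Integral estimates under regular switching.** The bounds (3.6) are not uniform in $\alpha$. Throughout this subsection we assume (R) and derive integral substitutes. Put $t_0=c_0/4$. If $|g|\ge t_0/2$, then $\mu|B'|\ge t_0/4$ and hence $B''\ge c/\mu^2$. Together with (3.3) this shows
$$D+\mu|\Psi_\mu|\le C\min(1,\mu)\qquad\text{for }|g|\ge t_0/2. \tag{3.7}$$
Near its zero set, we use $\bar g$ as a coordinate.

LEMMA 3.2. *There are a function $\eta_0:\Omega\to[0,1]$, a measure space $\Gamma$ of measure at most $C$, and for $\zeta\in\Gamma$ maps $\chi_\zeta:\mathbb R\to\mathbb R^n$ and $j_\zeta:\mathbb R\to[0,\infty)$ such that*
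$$\int_\Omega f\,d\xi=\int_\Omega\eta_0f\,d\xi+\int_\Gamma\int_{\mathbb R}f(\chi_\zeta(t))\,j_\zeta(t)\,dt\,d\zeta \tag{3.8}$$
*for all bounded Borel functions $f$ that vanish outside $\Omega$. Here $|\bar g|\ge t_0$ where $\eta_0>0$, and $\bar g(\chi_\zeta(t))=t$ where $j_\zeta(t)>0$. The Lipschitz constant of $\chi_\zeta$ and $\|j_\zeta\|_{C^\theta}$ are at most $C$, and $j_\zeta$ vanishes outside $[-C,C]$.*

*Proof.* Cover $\bar\Omega$ by finitely many open axis-parallel cubes $Q_i$ with centers in $\bar\Omega$. Their size is chosen, depending only on $n$, $\theta$, $c_0$, and the bound for $\|\bar g\|_{C^{1,\theta}}$, so that on each cube either $|\bar g|\ge t_0$ or $|\partial_l\bar g|\ge c_0/(4\sqrt n)$ for some $l$. Let $\eta_i\in C_c^\infty(Q_i)$ be a partition of unity on $\bar\Omega$, and let $\eta_0$ be the sum of the $\eta_i$ over the cubes of the first kind.

In each remaining cube, integrate first along the segments parallel to the $l$-th axis and substitute $t=\bar g$. Let $\Gamma$ index these segments. Let $\chi_\zeta$ be the inverse of $\bar g$ on the segment, extended by constants, and put $j_\zeta=(\eta_i/|\partial_l\bar g|)\circ\chi_\zeta$. □

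We call the first term in (3.8) the *far part* and the inner integrals the *slices*. The formula shows that $\bar g\ne0$ a.e. in $\Omega$. The next lemma is the cancellation property behind the uniformity in $\alpha$.

LEMMA 3.3. *Let $k$ be one of the functions $T^2\Psi_{gg}$, $T\mu\Psi_{g\mu}$, $\mu^2\Psi_{\mu\mu}$. Then*
$$\Big|\int_{\mathbb R}k(t,\mu)\varphi(t)\,dt\Big|\le CT^{1+\theta}\|\varphi\|_{C^\theta}\qquad\forall\,\varphi\in C^\theta(\mathbb R).$$

*Proof.* By (3.4), $k$ is integrable in $t$. Its integral vanishes. For $\Psi_{gg}$ and $\Psi_{\mu\mu}$ this holds since $\Psi$ is odd in $t$. For $\Psi_{g\mu}$ it holds since $\Psi_\mu\to0$ as $|t|\to\infty$, by (3.3). We may therefore replace $\varphi$ by $\varphi-\varphi(0)$, and it remains to show that $\int W|t|^\theta dt\le CT^\theta$.

Substitute $v=\Psi(t,\mu)$, so that $|dv|=D\,dt$. Put $\omega=1-|v|$ and $\rho=\sqrt{\mu/(\alpha+\mu)}\le1$. Then $|t|\le\alpha+\mu/\omega$. Since $1\le B''\le2/\omega^2$, we also have $\mu B''D\le\min(1,2\rho^2/\omega^2)$. Thus
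$$\int W|t|^\theta dt\le2\int_0^1\min\Big(1,\frac{2\rho^2}{\omega^2}\Big)\Big(\alpha^\theta+\frac{\mu^\theta}{\omega^\theta}\Big)d\omega\le C(\rho\alpha^\theta+\mu^\theta).$$
Finally, $\rho\alpha^\theta\le(\rho\alpha)^\theta\le T^\theta$ and $\mu\le T$. □

LEMMA 3.4. *For all $\mu>0$ and $h\in L^\infty$,*
$$\|\Psi(\bar g+h,\mu)-\Psi(\bar g,\mu)\|_1\le C\|h\|_\infty, \tag{3.9}$$
$$\|\Psi(\bar g,\mu)-\bar u\|_*\le C\tau,\qquad\|\Psi(\bar g,\mu)-\bar u\|_1\le C\tau\ln(e/\tau). \tag{3.10}$$
*If $\|g-\bar g\|_\infty\le C_1\tau$, then at $(g,\mu)$, with $C$ depending also on $C_1$,*
$$\|TD\|_1+\|\mu\Psi_\mu\|_*\le C\tau,\qquad\|\mu\Psi_\mu\|_1\le C\tau\ln(e/\tau). \tag{3.11}$$

*Proof.* In (3.9) we may assume $\varepsilon=\|h\|_\infty\le t_0/2$, since $|\Psi|\le1$. The integrand is at most $\Psi(\bar g-\varepsilon,\mu)-\Psi(\bar g+\varepsilon,\mu)$. The far part is $O(\varepsilon)$ by (3.7), and the slices are $O(\varepsilon)$ because $\int D\,dt=2$.

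For $\mu\ge1$ we have $\tau=1$, and the other claims follow from (3.3) and $|\Psi|\le1$. So let $\mu\le1$, in which case $\mu\le\tau\le T\le C\tau$.

We first prove (3.11) for $g=\bar g$. The far parts are covered by (3.7), and the slices of $D$ by $\int D\,dt=2$. The substitution of the previous proof gives $|t|\ge\mu|B'(v)|$, and hence
$$\int_{|t|\le C}|\Psi_\mu|\,dt\le\int_{\{\mu|B'|\le C\}}|B'(v)|\,dv\le C\ln(e/\mu).$$
This proves $\|\Psi_\mu(\bar g,\mu)\|_1\le C\ln(e/\mu)$.

For the weak norm, let $\|\phi\|_Z\le1$ and $\varphi=(\phi\circ\chi_\zeta)j_\zeta$. Write $\Psi_\mu(t,\mu)=\Psi_\mu(t,1)-\int_\mu^1\Psi_{\mu\mu}(t,\mu')\,d\mu'$. Lemma 3.3 and $T(\mu')\le\mu'+\sqrt{\alpha\mu'}$ yield
$$\mu\Big|\int\Psi_\mu\varphi\,dt\Big|\le C\mu+C\mu\int_\mu^1\frac{T(\mu')^{1+\theta}}{\mu'^2}\,d\mu'\le C\mu+C(\alpha\mu)^{(1+\theta)/2}\le C\tau.$$
Thus (3.11) holds for $g=\bar g$. Integrating the two bounds for $\Psi_\mu(\bar g,\mu')$ over $0<\mu'<\mu$ and using (3.2) gives (3.10).

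For general $g$, (3.5) shows that $D\le CD(\bar g,\mu)$ between $\bar g$ and $g$. By (3.4) it follows that $\mu|\Psi_\mu(g,\mu)-\Psi_\mu(\bar g,\mu)|\le C\tau D(\bar g,\mu)$. This proves (3.11). □

## 4. The primal-dual Newton step.

From now on, (C) or (R) is assumed.

**4.1. Newton system and neighborhood.** Given $x\in X$ and $\mu>0$, put $g=g(x)$, $u=\Psi(g,\mu)$, $z_a=\mu/u_a$, and $z_b=\mu/u_b$. Among the central path equations
$$E(x,u)=0,\qquad\alpha u+g(x)-z_a+z_b=0,\qquad u_az_a=\mu,\qquad u_bz_b=\mu,$$
only the first can be violated. Its residual is
$$F_\mu(x)=E(x,\Psi(g(x),\mu)).$$
The primal-dual Newton system with a target value $\hat\mu\in\mathbb R$ for the complementarity products is
$$\begin{pmatrix}E_x&E_u&0&0\\P&\alpha I&-I&I\\0&z_a&u_a&0\\0&-z_b&0&u_b\end{pmatrix}\begin{pmatrix}s\\s_u\\s_a\\s_b\end{pmatrix}=\begin{pmatrix}-F_\mu(x)\\0\\\hat\mu-\mu\\\hat\mu-\mu\end{pmatrix}.$$
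In the situation of section 2.2, this becomes the system of [14, section 5.1] once the auxiliary component of $s$ is eliminated. The last three rows give $s_u=-DPs+(\hat\mu-\mu)\Psi_\mu$, so that
$$Gs=-F_\mu(x)-(\hat\mu-\mu)E_u\Psi_\mu,\qquad G:=E_x-E_uDP. \tag{4.1}$$
The solution $s=s(\hat\mu)$ is affine in $\hat\mu$.

For a new barrier parameter $\mu^+$, let $u^+=\Psi(g+Ps,\mu^+)$ and $R=u^+-u-s_u$. As long as $x$ and $s$ stay bounded, (2.3) and (H2) imply
$$\|F_{\mu^+}(x+s)\|\le C\|R\|_*+C(\|s\|+\|u^+-u\|_U)^2. \tag{4.2}$$
The iterates will lie in the neighborhood
$$N_\delta(\mu)=\{x\in X:\ \|x\|\le M+1,\ \ \|F_\mu(x)\|\le\delta\tau(\mu)\}.$$

**4.2. Error bound and uniform invertibility.**

LEMMA 4.1. *There is $\delta_0\in(0,1/2]$ such that for all $\delta\le\delta_0$, $\mu>0$, and $x\in N_\delta(\mu)$, the operator $G$ is invertible and*
$$\|x-\bar x\|\le C\tau,\qquad\|G^{-1}\|\le C,\qquad\|s(\hat\mu)\|\le C\Big(\delta+\frac{|\hat\mu-\mu|}\mu\Big)\tau.$$

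*Proof.* Let $\tilde x=x(u)$ and $\tilde g=g(\tilde x)$. For small $\delta_0$, Lemma 2.1 gives $\|x-\tilde x\|\le C\delta\tau$.

*Error bound under (C).* For $u'\in\mathcal B$, the symmetric operator $K(u')-K(\bar u)$ has norm at most $C\|u'-\bar u\|_q$ in $\mathcal L(L^q)$. By duality and the Riesz–Thorin theorem, the same is true in $\mathcal L(L^2)$. Together with convexity this shows
$$(v,(\alpha I+K(u'))v)\ge\max(0,\ \alpha_1-C\|u'-\bar u\|_q)\,\|v\|_2^2. \tag{4.3}$$
We integrate (4.3) along the segment from $\bar u$ to $u$. Since $\mathcal B$ is bounded in $L^q$, the maximum exceeds $\alpha_1/2$ on a fixed fraction of this segment. Using the optimality of $\bar u$ and (3.1), we obtain
$$c\|u-\bar u\|_2^2\le(\hat J'(u),u-\bar u)=(z_a-z_b+\tilde g-g,\ u-\bar u)\le2\mu|\Omega|+C\tau\|u-\bar u\|_2.$$
Here we used $(z_a-z_b)(u-\bar u)=z_a(u_a-\bar u_a)+z_b(u_b-\bar u_b)\le2\mu$.

It follows that $\|u-\bar u\|_2\le C\tau$ for $\mu\le1$, and for $\mu\ge1$ this is trivial. The bound on $K$ in (C) now gives $\|g-\bar g\|_q\le C\tau$. Then (3.6) gives $\|u-\bar u\|_q\le C\tau$, and Lemma 2.1 gives $\|x-\bar x\|\le C\tau$.

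*Error bound under (R).* Let $\hat u=\Psi(\bar g,\mu)$, $w=u-\hat u$, and $h=g-\bar g$. Then $hw\le0$. Lemma 2.1 and (3.10) give $\|g(x(\hat u))-\bar g\|_\infty\le C\tau$, and $K\ge0$ gives $(\tilde g-g(x(\hat u)),w)\ge0$. Hence
$$\|hw\|_1=-(h,w)\le C_2\tau\|w\|_1.$$
We use (3.9) on the set $\{|h|\le2C_2\tau\}$ and the last inequality on its complement. The result is $\|w\|_1\le C\tau+\frac12\|w\|_1$. With (3.10) we get $\|u-\bar u\|_*\le C\tau$, and so $\|x-\bar x\|\le C\tau$. In particular, (3.11) applies and gives $\|D\|_1\le C$.

*Invertibility.* Let $K=K(u)$. In both cases, the operators
$$D:Z\to U,\qquad D^{1/2}:Z\to L^2,\qquad KD^{1/2}:L^2\to Z$$
are uniformly bounded. We claim that the bounded symmetric operator $H=I+D^{1/2}KD^{1/2}$ on $L^2$ satisfies $H\ge cI$. Under (R) this is clear. Under (C), put $v=D^{1/2}w$ for $w\in L^2$. Then
$$(w,Hw)=(v,(\mu B''+\alpha I+K)v)\ge c\|v\|_2^2.$$
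For small $\mu$ this follows from (4.3) and $\|u-\bar u\|_q\le C\tau$. For the remaining $\mu$ it follows from (4.3) and $B''\ge c$. Since also $(w,Hw)\ge\|w\|_2^2-C\|v\|_2^2$, the claim follows.

Let $\tilde G$ be the operator $G$ with $E_x,E_u$ evaluated at $(\tilde x,u)$. We apply the identity
$$(I+S_1S_2)^{-1}=I-S_1(I+S_2S_1)^{-1}S_2$$
twice. With $S_1=KD^{1/2}$ and $S_2=D^{1/2}$, it bounds $(I+KD)^{-1}$ in $\mathcal L(Z)$. With $S_1=-E_x^{-1}E_uD$ and $S_2=P$, it then bounds $\tilde G^{-1}$. Because $\|G-\tilde G\|\le C\delta$, we obtain $\|G^{-1}\|\le C$ after reducing $\delta_0$.

The bound for $s$ follows from (4.1) and $\|\mu\Psi_\mu\|_*\le C\tau$, see (3.6) and (3.11). □

**4.3. Short steps.** Let $\gamma=\min(1,q/r-1)$ under (C) and $\gamma=1$ under (R).

LEMMA 4.2. *Let $\delta\le\delta_0$, $x\in N_\delta(\mu)$, and $\sigma\in[1/2,1]$. Then*
$$\|F_{\sigma\mu}(x+s(\sigma\mu))\|\le C(\delta+1-\sigma)^{1+\gamma}\tau(\mu).$$

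*Proof.* Put $\varepsilon=\delta+1-\sigma$ and $m=|Ps|/\tau+1-\sigma$. Lemma 4.1 gives $\|s\|\le C\varepsilon\tau$. The function $R$ is the first order Taylor remainder of $\Psi$ between $(g,\mu)$ and $(g+Ps,\sigma\mu)$. By (3.4),
$$|R|\le CTD_{\max}m^2,$$
where $D_{\max}$ is the pointwise maximum of $D$ on this segment.

Under (C) we have $\|m\|_q\le C\varepsilon$. Moreover, (3.6) gives $|R|\le C\tau m^2$ and $|u^+-u|+|R|\le C\tau m$. Hence $|R|\le C\tau m^{1+\gamma}$. Since $r(1+\gamma)\le q$, we get $\|R\|_r\le C\varepsilon^{1+\gamma}\tau$. Also, $\|u^+-u\|_q\le C\varepsilon\tau$.

Under (R) we have $\|m\|_\infty\le C\varepsilon$, and $D_{\max}\le CD$ by (3.5). Thus (3.11) gives $\|R\|_1\le C\varepsilon^2\tau$ and $\|u^+-u\|_1\le C\varepsilon\tau\ln(e/\tau)$.

In both cases (4.2) completes the proof. □

## 5. The interior-point method and its global linear convergence.

For a reduction $\mu^+=\sigma\mu$ we try two targets,
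$$\hat\mu=\sigma\mu\qquad\text{and}\qquad\hat\mu=(2\sqrt\sigma-1)\mu. \tag{5.1}$$
The first is the usual one. The second corresponds to linearization with respect to $\sqrt\mu$ and is negative for $\sigma<1/4$. In either case the smoothing step returns a control strictly between the bounds. The trial values of $\sigma$ are
$$S(\mu)=\{1-\delta\}\cup\{2^{-i}:\ i=1,2,\dots,\ \ 2^{-i}\ge\mu^2\}.$$

**Algorithm PDLS: Primal-Dual Largest Step Method.**

1. Choose $\delta\in(0,1/2]$, $\mu_0>0$, and $x_0\in N_\delta(\mu_0)$. Let $k=0$.
2. Solve (4.1) at $(x_k,\mu_k)$ for $\hat\mu=\pm\mu_k$. This determines $s(\hat\mu)$ for all $\hat\mu$.
3. Find the smallest $\sigma\in S(\mu_k)$ for which one of the targets (5.1) satisfies
$$\|F_{\sigma\mu_k}(x_k+s(\hat\mu))\|\le\delta\tau(\sigma\mu_k). \tag{5.2}$$
4. Put $x_{k+1}=x_k+s(\hat\mu)$ and $\mu_{k+1}=\sigma\mu_k$. Increase $k$ and return to step 2.

Step 3 needs $O(1+|\ln\mu_k|)$ evaluations of the residual norm and no further Newton system. We write $\tau_k=\tau(\mu_k)$, and $u_k,z_{a,k},z_{b,k}$ for the control and multipliers belonging to $(x_k,\mu_k)$.

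THEOREM 5.1. *Assume (H1)–(H4) and either (C) or (R). There are $\bar\delta,C>0$ such that the following holds for all $\delta\le\bar\delta$.*

*(i) The point $x_0=x((a+b)/2)$ lies in $N_\delta(\mu_0)$ for every $\mu_0\ge C/\delta$.*

*(ii) For every $\mu_0>0$ and $x_0\in N_\delta(\mu_0)$, Algorithm PDLS is well defined, and*
$$x_k\in N_\delta(\mu_k),\qquad\mu_{k+1}\le(1-\delta)\mu_k,\qquad\|x_k-\bar x\|\le C\tau_k.$$

*Proof.* (i) Let $u_c=(a+b)/2$. Since $B'(u_c)=0$ and $B''\ge c$, we have
$$c\mu_0|u_0-u_c|\le\mu_0|B'(u_0)|=|g(x_0)+\alpha u_0|.$$
Hence $\|F_{\mu_0}(x_0)\|\le C\|u_0-u_c\|_U\le C/\mu_0$, while $\tau(\mu_0)=1$ for $\mu_0\ge1$.

(ii) Let $x_k\in N_\delta(\mu_k)$. For $\sigma=1-\delta$ and the first target, Lemma 4.2 bounds the new residual by $C(2\delta)^{1+\gamma}\tau_k$. For small $\bar\delta$ this is at most $\delta\tau_k/2\le\delta\tau(\sigma\mu_k)$, so step 3 succeeds.

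Every target (5.1) satisfies $|\hat\mu-\mu_k|\le2\mu_k$. Thus $\|x_{k+1}\|\le M+1+C$ by Lemma 4.1. Lemma 2.1, applied with this radius, and (5.2) improve the bound to $\|x_{k+1}\|\le M+C\delta\le M+1$ if $\bar\delta$ is small. So $x_{k+1}\in N_\delta(\mu_{k+1})$. The error bound is part of Lemma 4.1. □

## 6. Superlinear convergence without strict complementarity.

In this section (C) holds. Let $d(\xi)$ be the smallest *positive* number among $(\bar u_a+\bar z_a)(\xi)$ and $(\bar u_b+\bar z_b)(\xi)$. It exists because $\bar u_a+\bar u_b\ge\nu$. At points where strict complementarity fails, $d\ge\nu$. Since $d>0$, we always have
$$\omega_0(t):=|\{d\le t\}|\to0\qquad\text{as }t\to0.$$

**6.1. Extrapolation to the solution.** The error made by extrapolating $\Psi$ linearly in $(g,\sqrt\mu)$ to $(\bar g,0)$ is
$$R_0(g,\mu)=\bar u-\Psi(g,\mu)-D(g,\mu)(g-\bar g)+2\mu\Psi_\mu(g,\mu).$$

LEMMA 6.1. *Let $\mu\le1$ and $m=|g-\bar g|+\sqrt\mu$. Then, pointwise,*
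$$|u-\bar u|+|z_a-\bar z_a|+|z_b-\bar z_b|\le C_3m, \tag{6.1}$$
$$|R_0(g,\mu)|\le Cm\min(1,m/d). \tag{6.2}$$

*Proof.* The bound for $u$ is (3.6). By (3.1), $z_a$ and $z_b$ exceed the positive and negative parts of $\alpha u+g$ by $\min(z_a,z_b)\le2\mu/\nu$. This gives (6.1).

We have $D^{-1}=\alpha+z_a/u_a+z_b/u_b$ and $\mu\Psi_\mu=D(z_a-z_b)$. Eliminating $g-\bar g$ by (2.2) and (3.1), we find
$$D^{-1}R_0=(\bar u-u)\Big(\frac{z_a}{u_a}+\frac{z_b}{u_b}\Big)+z_a-z_b+\bar z_a-\bar z_b.$$
Since $\bar u-u=\bar u_a-u_a=u_b-\bar u_b$, this is the identity
$$R_0=D\Big(\frac{\bar u_az_a+\bar z_au_a}{u_a}-\frac{\bar u_bz_b+\bar z_bu_b}{u_b}\Big). \tag{6.3}$$
Hence $|R_0|\le A_a+A_b$, where
$$A_a=\frac{\bar u_az_a+\bar z_au_a}{\alpha u_a+z_a}$$
and $A_b$ is defined analogously. Let $d_a=\bar u_a+\bar z_a$. Then $A_a\le Cd_a$. In particular, $A_a=0$ where the lower bound is degenerate.

If $0<d_a\le2C_3m$, then $A_a\le Cm$ and $d\le2C_3m$, so $A_a$ satisfies the bound in (6.2).

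If $d_a>2C_3m$, we use (2.2) and (6.1). When $\bar z_a=0$, we have $u_a\ge d_a/2$ and $A_a\le2z_a/\alpha\le4\mu/(\alpha d_a)$. When $\bar u_a=0$, we have $z_a\ge d_a/2$ and $A_a\le2u_a\le4\mu/d_a$. In both cases $A_a\le Cm^2/d_a\le Cm\min(1,m/d)$.

The term $A_b$ is treated in the same way. □

To pass from (6.2) to norms, define
$$\psi(t)=t+t^{-1}\sup\{\|m\min(1,m/d)\|_r:\ m\ge0,\ \|m\|_q\le t\}.$$
We use Hölder's inequality on $\{d\le\sqrt t\}$, and $\min(1,m/d)\le(m/\sqrt t)^\gamma$ on the complement. This gives
$$\psi(t)\le t+\omega_0(\sqrt t)^{1/r-1/q}+Ct^{\gamma/2}\to0\qquad\text{as }t\to0. \tag{6.4}$$

**6.2. Long steps.** The new point has to be close to the solution, and it also has to lie in the narrow neighborhood again. We show that the second target achieves both.

LEMMA 6.2. *There are constants $C_4,C_5$ such that for all $\delta\le\delta_0$, $\mu\le1$, $x\in N_\delta(\mu)$, and $\sigma\in(0,1]$, the target $\hat\mu=(2\sqrt\sigma-1)\mu$ yields*
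$$\|F_{\sigma\mu}(x+s(\hat\mu))\|\le C_5\big(\delta^{1+\gamma}\sqrt\sigma+\psi(C_4\sqrt\mu)\big)\sqrt\mu.$$

*Proof.* Let $x^-=x+s(-\mu)$ and $x^1=x+s(\mu)$. Since $s$ is affine,
$$x+s(\hat\mu)=\sqrt\sigma\,x^1+(1-\sqrt\sigma)\,x^-. \tag{6.5}$$
By Lemma 4.1, the functions $m=|g-\bar g|+\sqrt\mu$ and $m_1=|g(x^1)-\bar g|+\sqrt\mu$ have $L^q$-norm at most $C_4\sqrt\mu$ for a suitable $C_4\ge1$. Put $\varepsilon=\psi(C_4\sqrt\mu)\sqrt\mu$, and note that $\varepsilon\ge\mu$.

We first estimate $x^-$. Expand $E(\bar x,\bar u)=0$ about $(x,u)$ by (2.3), and insert
$$\bar u-u=-DP(\bar x-x)-2\mu\Psi_\mu+R_0.$$
Subtracting (4.1) for the target $-\mu$ gives $\|G(\bar x-x^-)+E_uR_0\|\le C\mu$. Hence, by (6.2),
$$\|x^--\bar x\|\le C\varepsilon. \tag{6.6}$$

Next, for $0<t\le1$ let
$$x^t=\bar x+t(x^1-\bar x),\qquad f(t)=\Psi(g(x^t),t^2\mu)-\bar u.$$
Pointwise differentiation shows that $tf'(t)-f(t)=R_0(g(x^t),t^2\mu)$. Since $|g(x^t)-\bar g|+\sqrt{t^2\mu}=tm_1$, estimate (6.2) implies
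$$|(f(t)/t)'|\le Ct^{-1}m_1\min(1,m_1/d).$$
Integrating from $t$ to $1$ and using $t\ln(1/t)\le1$, we obtain
$$\|f(t)-tf(1)\|_r\le C\varepsilon.$$

Now expand $F_{t^2\mu}(x^t)$ and $F_\mu(x^1)$ about $(\bar x,\bar u)$. The remainders are $O(\mu)$ by (2.3) and (6.1). In the following difference the terms containing $E_x$ cancel, so
$$\|F_{t^2\mu}(x^t)-tF_\mu(x^1)\|\le\|E_u(\bar x,\bar u)(f(t)-tf(1))\|+C\mu\le C\varepsilon.$$
Lemma 4.2 with $\sigma=1$ gives $\|F_\mu(x^1)\|\le C\delta^{1+\gamma}\sqrt\mu$.

Finally, take $t=\sqrt\sigma$. By (6.5) and (6.6), $\|x+s(\hat\mu)-x^t\|\le C\varepsilon$. Because $D\le1/\alpha$, the map $F_{\sigma\mu}$ is Lipschitz on bounded sets, uniformly in $\sigma\mu$. The assertion follows. □

THEOREM 6.3. *Assume (H1)–(H4) and (C). There are $\bar\delta,C>0$ such that for all $\delta\le\bar\delta$, $\mu_0>0$, and $x_0\in N_\delta(\mu_0)$, the conclusions of Theorem 5.1 hold and*
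$$\lim_{k\to\infty}\frac{\mu_{k+1}}{\mu_k}=0.$$
*Moreover, as soon as $\mu_k\le1$,*
$$\|x_k-\bar x\|+\|u_k-\bar u\|_q+\|z_{a,k}-\bar z_a\|_q+\|z_{b,k}-\bar z_b\|_q\le C\sqrt{\mu_k}. \tag{6.7}$$
*Thus the iterates converge R-superlinearly.*

*If in addition $\omega_0(t)=O(t^\kappa)$ as $t\to0$ for some $\kappa>0$, then $\mu_{k+1}=O(\mu_k^{1+\eta})$ for every $\eta\in(0,1]$ with*
$$\eta<\eta_*:=\frac{\kappa\,(1/r-1/q)}{1+\kappa/q}.$$

*Proof.* Estimate (6.7) follows from Theorem 5.1 and (6.1).

For $\mu\le1$ we have $\tau(\sigma\mu)\ge c_1\sqrt{\sigma\mu}$ with $c_1=\min(1,\sqrt\alpha)$. Reduce $\bar\delta$ so that $C_5\bar\delta^\gamma\le c_1/2$. By Lemma 6.2, the second target then passes the test (5.2) whenever $\mu_k\le1$ and
$$1\ge\sigma\ge\sigma_k^*:=\Big(\frac{2C_5\,\psi(C_4\sqrt{\mu_k})}{c_1\delta}\Big)^2.$$
Since $\mu_k\to0$, (6.4) shows that $\sigma_k^*\to0$. By the definition of $S(\mu_k)$, we have for large $k$
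$$\mu_{k+1}/\mu_k\le2\max(\sigma_k^*,\mu_k^2)\to0. \tag{6.8}$$

For the last claim, put $1/r_1=1/r-(1+\eta)/q$. The condition $\eta<\eta_*$ is equivalent to $\eta<\kappa/r_1$. In particular $0<r_1<\infty$, and the assumption on $\omega_0$ implies $d^{-\eta}\in L^{r_1}$. By Hölder's inequality,
$$\|m\min(1,m/d)\|_r\le\|m^{1+\eta}d^{-\eta}\|_r\le\|m\|_q^{1+\eta}\,\|d^{-\eta}\|_{r_1}.$$
Thus $\psi(t)=O(t^\eta)$ and $\sigma_k^*=O(\mu_k^\eta)$. Now apply (6.8). □

REMARK 6.4. By section 2.2, the theorem covers every problem admitted in [14, Theorem 9.9]. The strong strict complementarity condition of [14] with exponent $\kappa$ implies $\omega_0(t)=O(t^\kappa)$. The converse fails, because $\omega_0(t)$ does not count degenerate points when $t<\nu$.

With $\kappa_1=\min(1,\kappa)$, the order obtained in [14, (9.10)] is $1+\eta_{\rm UU}$, where $\eta_{\rm UU}<1$ and, for $r=p$,
$$\eta_{\rm UU}=\frac{\kappa_1(q-p)\min(p,q-p)}{p^2(q+1)+\kappa_1p(q-p)}<\frac{\kappa_1(q-p)}{p(q+1)}\le\eta_*.$$
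For problem (2.4) with $\alpha>0$ and $\kappa=1$, that order is below $4/3$. Theorem 6.3, with $r=1$ and $q=\infty$, gives every order below $2$.

REMARK 6.5. Negative targets cannot be omitted from the algorithm, in analogy with [8]. Let $\Omega=(0,1)$, $a=0$, $b=1$, $\alpha=1$, $X=X'=\mathbb R$, $g(x)=x$, and $E=x-\int_\Omega u$. Then $\bar x$, $\bar u$, $\bar z_a$, and $\bar z_b$ all vanish.

Let $\delta\le\delta_0$, let $\mu$ be small, and let $x\in N_\delta(\mu)$. By (6.1) and $uz_a=\mu$, both $u$ and $z_a$ have exact order $\sqrt\mu$. Thus $c\le D\le1$ and $\mu\Psi_\mu\ge c\sqrt\mu$, while $R_0=O(\mu)$. Equation (4.1) reads
$$(1+D)(x+s)=(\hat\mu+\mu)\Psi_\mu-R_0.$$
So $x+s\ge c\sqrt\mu$ for every $\hat\mu\ge0$. By Lemma 4.1, $x+s\in N_\delta(\sigma\mu)$ then requires $\sigma\ge c$.

## 7. Superlinear convergence uniformly in the Tikhonov parameter.

In this section (R) holds. We estimate the remainder $R$ in the weak norm $\|\cdot\|_*$, where the cancellation of Lemma 3.3 is available. First we need to linearize with respect to perturbations that are merely Hölder continuous.

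LEMMA 7.1. *Let $f\in C^1(\mathbb R)$ with $f'\in L^1(\mathbb R)$, and let $h,\varphi\in C^\theta(\mathbb R)$. Then*
$$\Big|\int_{\mathbb R}\big(f(t+h(t))-f(t)-f'(t)h(t)\big)\varphi(t)\,dt\Big|\le4\|f'\|_1\,\|h\|_{C^\theta}^{1+\theta}\,\|\varphi\|_{C^\theta}.$$

*Proof.* Let $\varepsilon=\|h\|_{C^\theta}$ and $\|\varphi\|_{C^\theta}=1$. By Fubini's theorem,
$$\int\big(f(t+h(t))-f(t)\big)\varphi(t)\,dt=\int f'(v)I(v)\,dv,$$
where
$$I(v)=\int_{|t-v|\le\varepsilon}\big(1_{\{t+h(t)>v\}}-1_{\{t>v\}}\big)\varphi(t)\,dt.$$
Replacing $\varphi(t)$ by $\varphi(v)$ changes $I(v)$ by at most $2\varepsilon^{1+\theta}$. Replacing next $h(t)$ by $h(v)$ affects the integrand only where $|t+h(v)-v|\le\varepsilon^{1+\theta}$. This changes the integral by at most $2\varepsilon^{1+\theta}$ again. After both replacements the integral equals $h(v)\varphi(v)$. □

LEMMA 7.2. *There are $\bar\mu,C_6>0$ such that for all $\delta\le\delta_0$, $\mu\le\bar\mu$, $x\in N_\delta(\mu)$, and $\mu^+\in(0,\mu]$,*
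$$\|F_{\mu^+}(x+s(\mu^+))\|\le C_6\,\tau(\mu)^{1+\theta}.$$

*Proof.* Put $h=g-\bar g$ and $h^+=h+Ps$. Both belong to $Z$, and Lemma 4.1 gives $\|s\|+\|h\|_Z+\|h^+\|_Z\le C\tau$. Since $T\le C\sqrt\mu$ for $\mu\le1$, we can choose $\bar\mu$ so that $\tau=T$ and $|h|,|h^+|\le t_0/2$.

By (3.9) and (3.10), both $u$ and $u^+$ are within $C\tau\ln(e/\tau)$ of $\bar u$ in $L^1$. As $\theta<1$, the quadratic term in (4.2) is $O(\tau^{1+\theta})$. It remains to prove that $|(R,\phi)|\le C\tau^{1+\theta}$ for $\|\phi\|_Z\le1$. We apply (3.8) to $R\phi$.

For the far part, write
$$R=\Psi(g+Ps,\mu^+)-\Psi(g,\mu^+)+DPs+\int_{\mu^+}^\mu(\mu'-\mu^+)\Psi_{\mu\mu}(g,\mu')\,d\mu'.$$
Where $|\bar g|\ge t_0$, the estimates (3.7) and (3.4) give $|R|\le C\mu\tau\le C\tau^2$.

On a slice, we write $h,h^+$ for the compositions with $\chi_\zeta$ and put $\varphi=(\phi\circ\chi_\zeta)j_\zeta$. Then $\|h\|_{C^\theta}+\|h^+\|_{C^\theta}\le C\tau$ and $\|\varphi\|_{C^\theta}\le C$. The slice equals
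$$\int\big(f_1(t+h^+)-f_2(t+h)-f_3(t+h)(h^+-h)\big)\varphi\,dt$$
with
$$f_1=\Psi(\cdot,\mu^+),\qquad f_2=\Psi(\cdot,\mu)+(\mu^+-\mu)\Psi_\mu(\cdot,\mu),\qquad f_3=\Psi_g(\cdot,\mu).$$
Lemma 3.1 shows that $\|f_1'\|_1+\|f_2'\|_1+\tau\|f_3'\|_1\le C$.

We apply Lemma 7.1 to the three terms, using the test function $(h^+-h)\varphi$ in the third. Up to an error $O(\tau^{1+\theta})$, the slice is then the integral of $\varphi$ times
$$\begin{aligned}&\int_{\mu^+}^\mu(\mu'-\mu^+)\Psi_{\mu\mu}(t,\mu')\,d\mu'-h^+\int_{\mu^+}^\mu\Psi_{g\mu}(t,\mu')\,d\mu'\\&\qquad+(\mu-\mu^+)\Psi_{g\mu}(t,\mu)\,h-\Psi_{gg}(t,\mu)\,h\,(h^+-h).\end{aligned}$$
Each of these four terms is covered by Lemma 3.3. Their total contribution is at most
$$C\Big(\int_0^\mu T(\mu')^{1+\theta}\frac{d\mu'}{\mu'}+\tau\int_0^\mu T(\mu')^\theta\frac{d\mu'}{\mu'}+\tau^\theta\tau+\tau^{\theta-1}\tau^2\Big).$$
Since $T(\mu')\le\sqrt{\mu'/\mu}\;\tau$ by (3.2), this is bounded by $C\tau^{1+\theta}$. □

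THEOREM 7.3. *Assume (H1)–(H4) and (R). Let $\delta\le\bar\delta$ with $\bar\delta$ from Theorem 5.1, let $\mu_0>0$, and let $x_0\in N_\delta(\mu_0)$. Then Algorithm PDLS satisfies, for all $k$,*
$$\tau_{k+1}\le C_\delta\,\tau_k^{1+\theta},\qquad\|x_k-\bar x\|\le C\tau_k,\qquad\|u_k-\bar u\|_1\le C\tau_k\ln(e/\tau_k).$$
*For $0<\varepsilon<1/e$, we have $\tau_k\le\varepsilon$ as soon as*
$$k\ge k_0+\frac{\ln\ln(1/\varepsilon)}{\ln(1+\theta)}.$$
*Apart from the quantities listed after (R), the constant $C_\delta$ depends only on $\delta$, and $k_0$ only on $\delta$ and $\mu_0$. In particular, $\bar\delta$, $C$, $C_\delta$, and $k_0$ are independent of $\alpha\in[0,c_0/16]$.*

*Proof.* The two error bounds follow from Theorem 5.1, (3.9), and (3.10).

Let $\mu_k\le\bar\mu$. By Lemma 7.2, the first target passes the test (5.2) whenever
$$\tau(\sigma\mu_k)\ge C_6\tau_k^{1+\theta}/\delta. \tag{7.1}$$
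Since $\tau_k\le C\sqrt{\mu_k}$, there is $\mu_\delta\in(0,\min(\bar\mu,1/2)]$, independent of $\alpha$, such that $\sigma=1/2$ lies in $S(\mu_k)$ and satisfies (7.1) when $\mu_k\le\mu_\delta$.

For such $\mu_k$, let $\sigma'$ be the smallest power of $1/2$ in $S(\mu_k)$ that satisfies (7.1). Then $\tau_{k+1}\le\tau(\sigma'\mu_k)$, and either $\sigma'/2$ violates (7.1) or $\sigma'<2\mu_k^2$. By (3.2), we obtain in the respective cases
$$\tau_{k+1}\le2C_6\tau_k^{1+\theta}/\delta\qquad\text{or}\qquad\tau_{k+1}\le\sqrt2\,\mu_k\tau_k\le2\tau_k^2.$$
If $\mu_k>\mu_\delta$, then $\tau_k\ge\mu_\delta$, and hence $\tau_{k+1}\le\tau_k\le\mu_\delta^{-\theta}\tau_k^{1+\theta}$. This proves the recursion with some $C_\delta\ge1$.

Since $\mu_k\le(1-\delta)^k\mu_0$, there is an index $k_0$, independent of $\alpha$, with $C_\delta^{1/\theta}\tau_{k_0}\le1/e$. By induction,
$$\tau_{k_0+i}\le C_\delta^{1/\theta}\tau_{k_0+i}\le\exp\big(-(1+\theta)^i\big),$$
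which gives the iteration bound. □

REMARK 7.4. Consider problem (2.4) under the additional assumptions of section 2.3, whose gradient condition concerns only the solution for $\alpha=0$. Theorem 7.3 gives R-order at least $3/2$ for $n=3$ and any prescribed order below $2$ for $n\le2$. The constants are uniform in $\alpha\in[0,\bar\alpha]$, and the starting point of Theorem 5.1(i) can be used. Singular arcs and switching sets that contain critical points of $\bar g$ are not covered.

## REFERENCES

[1] B. AZMI AND A. DE MARCHI, *Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints*, arXiv:2609.13813, 2026.

[2] K. DECKELNICK AND M. HINZE, *A note on the approximation of elliptic control problems with bang-bang controls*, Comput. Optim. Appl., 51 (2012), pp. 931–939.

[3] C. C. GONZAGA, *The largest step path following algorithm for monotone linear complementarity problems*, Math. Program., 76 (1997), pp. 309–332.

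[4] N. HAAF AND R. HERZOG, *Preconditioned latent variable proximal point method for optimal control problems with control constraints*, arXiv:2610.16678, 2026.

[5] M. HINTERMÜLLER, K. ITO, AND K. KUNISCH, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2003), pp. 865–888.

[6] P. MALISANI, *Interior point methods in optimal control problems of affine systems: Convergence results and solving algorithms*, arXiv:2308.16554, 2023.

[7] S. MIZUNO, *A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition*, Math. Oper. Res., 21 (1996), pp. 382–400.

[8] R. D. C. MONTEIRO AND S. J. WRIGHT, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Comput. Optim. Appl., 3 (1994), pp. 131–155.

[9] L. QI, D. SUN, AND G. ZHOU, *A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities*, Math. Program., 87 (2000), pp. 1–35.

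[10] A. SCHIELA AND M. WEISER, *Superlinear convergence of the control reduced interior point method for PDE constrained optimization*, Comput. Optim. Appl., 39 (2008), pp. 369–393. Report version: Zuse Institute Berlin, 2005.

[11] J. STOER, M. WECHS, AND S. MIZUNO, *High order infeasible-interior-point methods for solving sufficient linear complementarity problems*, Math. Oper. Res., 23 (1998), pp. 832–862.

[12] J. F. STURM, *Superlinear convergence of an algorithm for monotone linear complementarity problems, when no strictly complementary solution exists*, Math. Oper. Res., 24 (1999), pp. 72–94.

[13] M. ULBRICH, *Semismooth Newton methods for operator equations in function spaces*, SIAM J. Optim., 13 (2003), pp. 805–841.

[14] M. ULBRICH AND S. ULBRICH, *Primal-dual interior-point methods for PDE-constrained optimization*, Math. Program., 117 (2009), pp. 435–485.

[15] D. WACHSMUTH, *A globalized inexact semismooth Newton method for strongly convex optimal control problems*, arXiv:2503.21612, 2025.

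[16] D. WACHSMUTH AND G. WACHSMUTH, *Continuous differentiability of the signum function and Newton's method for bang-bang control*, arXiv:2509.24829, 2025.

[17] M. WEISER, *Interior point methods in function space*, SIAM J. Control Optim., 44 (2005), pp. 1766–1786.

[18] M. WEISER, T. GÄNZLER, AND A. SCHIELA, *A control reduced primal interior point method for a class of control constrained optimal control problems*, Comput. Optim. Appl., 41 (2008), pp. 127–145.
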